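# Approximating a Walrasian equilibrium takes about $(1/\varepsilon)^{n/2-1}$ queries for a fixed number $n$ of agents with concave utilities

Claude

*Autonomous unpublished manuscript*

We determine how the cost of approximating a Walrasian equilibrium depends on the accuracy when the number $n\ge2$ of agents is fixed. Utilities are arbitrary normalized, nondecreasing concave functions, given by value oracles. In an $\varepsilon$-approximate equilibrium, markets clear exactly, each agent is within $\varepsilon$ of her best affordable utility, and the budget errors total at most an $\varepsilon$ fraction of aggregate wealth. We find one deterministically in time $(1/\varepsilon)^{n/2-1}$ times a polynomial in the number of goods, the input length and $\log(1/\varepsilon)$. For every $n\ge3$, we prove that $\Omega((1/\varepsilon)^{n/2-1})$ queries are necessary, even with randomization. A variant of the algorithm takes polynomial time for constant $\varepsilon$ when $n$ is logarithmic in the number of goods.

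## 1. INTRODUCTION

Algorithms for Walrasian equilibria go back to the simplicial methods of [Scarf 1967] and [Todd 1976]. When both agents and goods are numerous, the problem is intractable. It is PPAD-hard for Leontief utilities [Codenotti et al. 2006] and for separable piecewise-linear concave (PLC) utilities [Chen et al. 2009], in the latter case even at constant clearing error [Deligkas et al. 2024].

With few agents the picture is different. For fixed $n$, there are polynomial algorithms for linear utilities [Deng et al. 2002], separable PLC utilities [Devanur and Kannan 2008], Leontief utilities [Garg et al. 2017] and matching markets [Alaei et al. 2017]. For more general utilities there are approximation schemes. [Echenique and Wierman 2012] treat smooth concave utilities under a boundary condition, using about $(n^4/\varepsilon)^n$ exact concave maximizations. [Garg et al. 2022] treat non-separable PLC utilities by enumerating the $n$ utility levels on a grid of spacing $O(\varepsilon)$.

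In both schemes the exponent of $1/\varepsilon$ is at least $n$. This exponent governs the cost of accuracy in models with many goods and a few types of agents, and our goal is to find its true value.

Our main result (Theorem 2.1) lowers the exponent to $n/2-1$ for all nondecreasing concave utilities given by value oracles. It requires no smoothness, no boundary condition and no exact optimization. For three agents the dependence on $\varepsilon$ is $\varepsilon^{-1/2}$, up to logarithmic factors, and for two it is polylogarithmic. Theorem 2.2 shows that the exponent is optimal in the oracle model for every $n\ge3$. We also give an algorithm with running time $(C/\varepsilon)^n$ times a polynomial (Theorem 5.1). For constant $\varepsilon$ and $l$ goods it is polynomial when $n=O(\log l)$, while the range stated by Echenique and Wierman is $n=O(\log l/\log\log l)$.

Two comments on the closest papers are in order. First, we let agents optimize approximately, as in Section 4 of [Echenique and Wierman 2012]. The main theorem of that paper asks for exact optimization, but does not normalize prices, and its proof uses a Lipschitz bound that is false (Section 3.1). We show that with normalized prices and $n\ge3$, exact optimization cannot be achieved on our class of economies with any bounded number of queries (Theorem 5.2). Second, [Garg et al. 2022] also allow constrained utilities in Fisher markets, as needed for matching. These lie outside our class.

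Our proofs borrow several ideas.

- The search over welfare weights comes from [Negishi 1960], and its use for fixed $n$ from Echenique and Wierman.
- Our planner minimizes the distance to an ideal point, as in [Yu 1973]. Perturbing utilities to control marginal values follows [Garg et al. 2022].
- Vector labels go back to Scarf, and bisection by boundary parity to [Hirsch et al. 1989] and [Chen and Deng 2005].
- Grids of spacing $\sqrt\varepsilon$ appear in low-rank quadratic programming [Vavasis 1992]. Our averaging step is related to the transportation formula for approximate subgradients [Hiriart-Urruty and Lemaréchal 1993].

The new ingredients are a second-order bound on the error made by averaging nearby Pareto optima, and a family of economies showing that the resulting grid cannot be made coarser.

## 2. MAIN RESULT

### 2.1. Basic notation

We write $\mathbf 1$ for the all-ones vector, $e_i$ for a unit vector, and $t_+=\max(t,0)$, applied coordinatewise to vectors. Agents are indexed by $i,j$ and goods by $g$.

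### 2.2. Exchange economies

An *exchange economy* consists of $n\ge2$ agents with endowments $\omega_i\in\mathbf R^l_+$ and utilities $u_i:\mathbf R^l_+\to\mathbf R_+$. Let $E$ be the class of economies in which

1. the endowments are rational and $\sum_i\omega_i=\mathbf 1$;
2. each $u_i$ is concave and nondecreasing;
3. $u_i(\mathbf 1)\le1$.

The equality in (1) and the bound in (3) only fix units. Concavity and nonnegativity give $u_i(ty)\ge t\,u_i(y)$ for $t\in[0,1]$, and hence $u_i(t\mathbf 1)\le t$ for $t\ge1$. An *allocation* is a list of bundles $x_i\ge0$ with $\sum_ix_i=\mathbf 1$.

A *query* supplies $i$, a rational bundle $y$ and a rational $\gamma>0$, and returns $u_i(y)$ to within $\gamma$. Running times count bit operations and queries. We write $L$ for the bit length of the endowments and of $\varepsilon\in(0,1]$. For explicitly given PLC utilities, queries can be answered in polynomial time.

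### 2.3. Exact and approximate Walrasian equilibria

An *$\varepsilon$-approximate equilibrium* is an allocation $x$ together with prices $p\ge0$ such that $p\cdot\mathbf 1=1$ and

1. $\sum_i|p\cdot x_i-p\cdot\omega_i|\le\varepsilon$;
2. for all $i$ and all $y\ge0$, if $p\cdot y\le p\cdot\omega_i$ then $u_i(y)\le u_i(x_i)+\varepsilon$.

For $\varepsilon=0$ this is a Walrasian equilibrium. The normalization of $p$ matters, since otherwise (1) could be met by scaling all prices down.

### 2.4. Main result

**THEOREM 2.1.** *There is a deterministic algorithm that finds an $\varepsilon$-approximate equilibrium of any economy in $E$ in time*
$$n^{O(n)}\left(\frac{\log(2/\varepsilon)}{\sqrt\varepsilon}\right)^{n-2}\mathrm{poly}(l,L),$$
*where the polynomial does not depend on $n$.*

**THEOREM 2.2.** *Fix $n\ge3$. Suppose a randomized algorithm finds an $\varepsilon$-approximate equilibrium, with probability at least $2/3$, in every economy in $E$ with $n$ agents and $2n-1$ goods. Then its worst-case expected number of queries is $\Omega(\varepsilon^{-(n-2)/2})$ as $\varepsilon\to0$.*

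*This holds even if queries return exact values and gradients, $n-1$ utilities are linear and known, and the remaining one is smooth, with first and second derivatives bounded in terms of $n$.*

Sections 3 and 4 prove these theorems. Sections 5 and 6 give extensions and applications.

## 3. A PROOF OF THEOREM 2.1

### 3.1. An overview of Negishi's approach

For welfare weights $\lambda$, maximize $\sum_i\lambda_iu_i(x_i)$ over allocations and take the multipliers as prices $p$. The result is an equilibrium with transfers $T_i=p\cdot(x_i-\omega_i)$. One then searches for weights at which the transfers vanish.

Lemma 3.2 of [Echenique and Wierman 2012] asserts that $T$ is $(n-1)$-Lipschitz in $\lambda$, but its proof bounds only the size of $T$. In fact there is no uniform Lipschitz constant. Take one good and two agents, each with endowment $1/2$ and utility $(1-e^{-\gamma x})/\gamma$. Near equal weights,
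$$T_1=\sqrt{\lambda_1\lambda_2}\,e^{-\gamma/2}\,\frac{\ln(\lambda_1/\lambda_2)}{2\gamma}.$$
Along $\lambda_1+\lambda_2=1$, the derivative at $\lambda_1=1/2$ is $e^{-\gamma/2}/\gamma$, which is unbounded as $\gamma\to0$.

We therefore use no continuity of transfers. We find a grid cell on whose vertices the transfers cancel *on average*, and we average the corresponding allocations and prices. The resulting error is the covariance between an agent's weight and her utility. With a suitable planner's problem, this covariance is quadratic in the mesh, so a mesh of order $\sqrt\varepsilon$ suffices. The grid has dimension $n-1$, and bisection saves one more dimension.

### 3.2. Adapting Negishi's approach

Decreasing $\varepsilon$ by a factor of at most two, assume that $1/\varepsilon$ is an integer. Put
$$\alpha=\frac{\varepsilon}{10},\qquad \rho=\frac{\alpha}{2n},\qquad R=\frac l\rho,\qquad X=[0,R]^l,\qquad \omega_i'=(1-\alpha)\omega_i+2\rho\mathbf 1 .$$
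Note that $\sum_i\omega_i'=\mathbf 1$.

Our planner gives each agent a utility target $\tau_i$ and minimizes a weighted sum of squared shortfalls from the targets. We use a standard consequence of the ellipsoid method [Grötschel et al. 1988, Section 4.3]. Suppose a convex function on a rational box takes values in $[0,B]$ and can be evaluated to any precision. Then a rational point of the box whose value is within $\gamma$ of the infimum can be found deterministically, in time polynomial in the description of the box, $\log B$ and $\log(1/\gamma)$. Continuity at the boundary is not needed. Shrinking the box about its center by a factor $1-t$ raises the infimum by at most $tB$, and the function is Lipschitz on the smaller box.

**LEMMA 3.1.** *Consider at most $n+1$ agents with concave nondecreasing functions $v_i:X\to[0,2R]$ that can be evaluated to any precision. Given rational targets $\tau_i\in[0,5]$, positive integers $s_i$ and a rational $\zeta\in(0,1)$, one can compute in polynomial time rational $x_i\in X$ and $p\ge0$ with the following properties. Writing*
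$$d_i=(\tau_i-v_i(x_i))_+,\qquad\lambda_i=s_i^2d_i,\qquad W=p\cdot\mathbf 1,$$
*we have*
$$\lambda_i\big(v_i(y)-v_i(x_i)\big)\le p\cdot(y-x_i)+\zeta\quad\text{for all $i$ and all }y\in X,\tag{1}$$
$$\sum_ix_i\le(1+\zeta)\mathbf 1,\qquad p\cdot\sum_ix_i\ge W.\tag{2}$$

PROOF. Let $S=\max_is_i$, $M=30(n+1)S^2/\zeta^2$ and $K=4S^2R^2+MlR^2$. Find a point $x$ at which the convex function
$$\Phi(x)=\frac12\sum_is_i^2(\tau_i-v_i(x_i))_+^2+\frac M2\sum_g\Big(\sum_ix_{ig}-1\Big)_+^2$$
is within $\gamma=\zeta^2/(2K)$ of its infimum over $x_i\in X$. Set $p=M(\sum_ix_i-\mathbf 1)_+$.

Since $\Phi(x)\le\Phi(0)+\gamma\le15(n+1)S^2$, no good is overallocated by more than $\zeta$. Only overallocated goods have positive prices. This proves (2).

For (1), replace $x_i$ by $x_i+t(y-x_i)$ with $t=\zeta/K$. The function $r\mapsto r_+^2/2$ is nondecreasing and has a $1$-Lipschitz derivative, and $v_i$ is concave. Hence the change in $\Phi$ is at most
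$$t\big[p\cdot(y-x_i)-\lambda_i(v_i(y)-v_i(x_i))\big]+t^2K/2.$$
The change is also at least $-\gamma$. So the bracket is at least $-\gamma/t-tK/2=-\zeta$. □

The numbers $d_i$ and $\lambda_i$ appear only in the analysis. Taking $y=0$ and $y=4\cdot\mathbf 1$ in (1) gives, respectively,
$$p\cdot x_i\le s_i^2\tau_i^2/4+\zeta,\tag{3}$$
$$s_i^2d_i^2\le4W+\zeta\qquad\text{if }\tau_i\le v_i(4\cdot\mathbf 1).\tag{4}$$

### 3.3. An overview of vector labels

Let $m=n-1$ and $Q=\{-1,0,\dots,2N+1\}^m$ for a positive integer $N$. We use the triangulation of [Kuhn 1960]. Its simplices are the chains $z^0<\dots<z^m$ in $Q$ in which each step adds a different unit vector.

Each point $z$ carries a rational label $\Lambda(z)\in\mathbf R^n$ with positive coordinate sum. Labels of *interior* points, those in $\{0,\dots,2N\}^m$, are arbitrary. A boundary point has label $e_i$, where $i$ is the least index with $z_i=-1$. If there is no such index, its label is $e_n$.

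**LEMMA 3.2.** *One can find a simplex whose labels contain $\mathbf 1$ in their cone, using $n^{O(n)}N^{n-2}\log(2N)$ label evaluations and as many polynomial-time tests.*

PROOF. Let $b=\mathbf 1+(t,t^2,\dots,t^n)$, where $t>0$ is sufficiently small. Then $b$ is not in the span of any $n-1$ vectors chosen from the labels and $e_n$. Call a list of $n$ such vectors *feasible* if its cone contains $b$. Equivalently, the matrix $A$ with these columns is invertible and every row of $A^{-1}[\mathbf 1\ I]$ is lexicographically positive. This can be tested without knowing $t$.

Among any $n+1$ of these vectors, either zero or two sublists of size $n$ are feasible. To see this, consider the nonnegative solutions of $A'\mu=b$, where $A'$ has the $n+1$ vectors as columns. The solution set is bounded, because all column sums are positive. If it is nonempty, then by the choice of $b$ the matrix has rank $n$ and each solution has at most one zero coordinate. The set is then a nondegenerate segment, and its two endpoints correspond to the feasible sublists.

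Call a simplex *complete* if its labels are feasible. Call a facet a *door* if its labels together with $e_n$ are feasible. By the last paragraph, a simplex has an odd number of doors exactly when it is complete. So in any sub-box of $Q$, the number of complete simplices has the parity of the number of doors on the boundary of that sub-box.

On the boundary of $Q$, a door must have the labels $e_1,\dots,e_m$. The index of the label is nondecreasing along a chain. Therefore the only door there is the chain $-\mathbf 1+e_1+\dots+e_j$, $0\le j<m$, and $Q$ contains an odd number of complete simplices.

Now halve a longest side of the current box, count the doors on the boundary of one half, and keep a half with odd parity. After at most $m\lceil\log_2(2N+2)\rceil$ rounds a unit cube remains, and we test its $m!$ simplices. Each round examines at most $2m!\,(2N+2)^{m-1}$ facets. Finally, letting $t\to0$ shows that the cone of a complete simplex contains $\mathbf 1$. □

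### 3.4. An algorithm

Let
$$v_i(y)=u_i(y)+\alpha\min_gy_g,\qquad\zeta=\frac{\rho\alpha^2}{10},\qquad H=\Big\lceil\sqrt{5/\rho}\,\Big\rceil,\qquad N=H\Big\lceil\log_2\frac5{\alpha\rho}\Big\rceil .$$
For integers $t\ge0$ put $\sigma(t)=2^{\lfloor t/H\rfloor}(H+(t\bmod H))$. This increasing sequence satisfies $\sigma(t+1)\le(1+1/H)\sigma(t)$ and $\sigma(t+H)=2\sigma(t)$. For $t\le2N$ its terms have $O(\log(n/\varepsilon))$ bits.

The algorithm has four steps.

1. Choose rational targets with $v_i(3\cdot\mathbf 1)\le\tau_i\le v_i(4\cdot\mathbf 1)$. One query per agent suffices, since this interval has length at least $\alpha$. Note that $\tau_i\le4.4$.

2. To label an interior point $z$, apply Lemma 3.1 with $s_i=\sigma(z_i)$ for $i<n$ and $s_n=\sigma(N)$. Set $T_i=p\cdot(x_i-\omega_i')$ and $\Lambda(z)=W\mathbf 1-T$. Use Lemma 3.2 to find a simplex, computing labels only when they are needed.

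3. Find a probability vector $\theta$ on the interior vertices $k$ of this simplex such that $\sum_k\theta_kT^k\ge0$. Let $\bar x,\bar p,\bar W$ be the $\theta$-averages of $x^k,p^k,W^k$. Put $q=\bar p/\bar W$ and $\hat x=\bar x$.

4. Output
$$p^*=(1-\rho)q+\frac\rho l\mathbf 1,\qquad x_i^*=\frac{\hat x_i}{1+\rho}+\frac1n\Big(\mathbf 1-\frac{\sum_j\hat x_j}{1+\rho}\Big).\tag{5}$$

### 3.5. Four lemmas

The first lemma shows that the labels are admissible and controls the transfers near the boundary of the grid.

**LEMMA 3.3.** *At every interior point, and for all $i$,*
$$d_i\ge\alpha,\qquad s_i^2d_i^2\le5W,\qquad\zeta\le\rho W/2,\qquad0\le\sum_jT_j\le\zeta W.$$
*Moreover, if $s_j\ge2^{N/H}s_i$ for some $j$, then $T_i<0$.*

PROOF. By (2), $x_i\le2\cdot\mathbf 1$, so $d_i\ge v_i(3\cdot\mathbf 1)-v_i(2\cdot\mathbf 1)\ge\alpha$. Thus $\zeta\le s_i^2d_i^2/5$, and (4) gives $s_i^2d_i^2\le5W$. In particular $W\ge\alpha^2/5$, which gives $\zeta\le\rho W/2$. The bounds on $\sum_jT_j$ follow from (2).

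If $s_j\ge2^{N/H}s_i$, then $5s_i^2\le\rho^2\alpha^2s_j^2/5\le\rho W$. By (3),
$$p\cdot x_i\le5s_i^2+\zeta<2\rho W\le p\cdot\omega_i'.\qquad\square$$

In particular $W>0$, and every label has a positive coordinate sum. Next we justify step 3.

**LEMMA 3.4.** *The vector $\theta$ in step 3 exists.*

PROOF. Let $J$ be the set of indices $j$ such that $e_j$ labels a boundary vertex of the simplex. By Lemma 3.2,
$$\sum_k\theta_k(W^k\mathbf 1-T^k)+\mu=\mathbf 1$$
for some $\theta\ge0$ on the interior vertices and some $\mu\ge0$ supported on $J$.

If $j\in J$ and $j<n$, then every interior vertex of the simplex has $z_j=0$, so $s_n=2^{N/H}s_j$. If $n\in J$, some vertex has $z_i=2N+1$ for some $i$. Then $i\notin J$, and every interior vertex has $z_i=2N$, so $s_i=2^{N/H}s_n$. It follows that $J\ne\{1,\dots,n\}$, and so $\theta\neq0$. It also follows, by Lemma 3.3, that $T_j^k<0$ for all $j\in J$ and all interior vertices $k$.

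Put $\tilde T=\sum_k\theta_kT^k$ and $c=\sum_k\theta_kW^k-1$. Then $\tilde T_i=c+\mu_i$. If $c<0$, then $\tilde T_i<0$ both inside and outside $J$, contradicting $\sum_i\tilde T_i\ge0$. Hence $c\ge0$ and $\tilde T\ge0$. Rescale $\theta$ to sum to one. □

The next lemma is the source of the square root. Bars denote averages with respect to $\theta$.

**LEMMA 3.5.** *Let $(x^k,p^k)$ be outputs of Lemma 3.1 for weights $s^k$, with common targets and tolerance. Suppose that $v_i(x_i^k)\le\tau_i$ for all $k$. Then for every probability vector $\theta$ and every $y\in X$,*
$$\bar\lambda_i\big(v_i(y)-v_i(\bar x_i)\big)\le\bar p\cdot y-\sum_k\theta_k\,p^k\cdot x_i^k+\zeta+\frac12\sum_{k,k'}\theta_k\theta_{k'}\,d_i^kd_i^{k'}\big(s_i^k-s_i^{k'}\big)^2.$$

PROOF. Average (1) over $k$, and use $v_i(\bar x_i)\ge\sum_k\theta_kv_i(x_i^k)$. This gives the desired inequality with the double sum replaced by
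$$\sum_k\theta_k\lambda_i^kv_i(x_i^k)-\bar\lambda_i\sum_k\theta_kv_i(x_i^k)=\frac12\sum_{k,k'}\theta_k\theta_{k'}\big(\lambda_i^k-\lambda_i^{k'}\big)\big(d_i^{k'}-d_i^k\big).$$
Since $\lambda_i=s_i^2d_i$, the lemma follows from the identity
$$(s^2d-s'^2d')(d'-d)=dd'(s-s')^2-(sd-s'd')^2.\qquad\square$$

The last lemma removes the perturbations.

**LEMMA 3.6.** *Let $q\ge0$ with $q\cdot\mathbf 1=1$, and let $\hat x_i\ge0$ with $\sum_i\hat x_i\le(1+\rho)\mathbf 1$. Suppose that for all $i$:*

*(a) $q\cdot\hat x_i\ge q\cdot\omega_i'-\rho$;*

*(b) if $y\in X$ and $q\cdot y\le q\cdot\omega_i'-\rho$, then $u_i(y)\le u_i(\hat x_i)+2\alpha$.*

*Then (5) defines an $\varepsilon$-approximate equilibrium.*

PROOF. By construction $x^*$ is an allocation and $p^*\cdot\mathbf 1=1$. Note that $q\cdot\omega_i'-\rho=(1-\alpha)q\cdot\omega_i+\rho$, and that $p^*\cdot\omega_i\le(1-\rho)q\cdot\omega_i+\rho$. By (a),
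$$p^*\cdot x_i^*\ge\frac{1-\rho}{1+\rho}\big((1-\alpha)q\cdot\omega_i+\rho\big)\ge(1-2\alpha)\,p^*\cdot\omega_i.$$
So total underspending is at most $2\alpha$. It equals total overspending, and the budget errors therefore sum to at most $4\alpha\le\varepsilon$.

Now let $p^*\cdot y\le p^*\cdot\omega_i$. All prices are at least $\rho/l$, so $y\in X$. Also $(1-\rho)q\cdot y\le(1-\rho)q\cdot\omega_i+\rho$. Since $\rho\le\alpha$, the bundle $(1-\alpha)y$ satisfies the hypothesis of (b). Therefore
$$(1-\alpha)u_i(y)\le u_i((1-\alpha)y)\le u_i(\hat x_i)+2\alpha\le(1+\rho)u_i(x_i^*)+2\alpha.$$
As $u_i(x_i^*)\le1$, we obtain $u_i(y)\le u_i(x_i^*)+4\alpha/(1-\alpha)\le u_i(x_i^*)+\varepsilon$. □

We can now prove Theorem 2.1. Any two interior vertices of a simplex satisfy $(s_i^k-s_i^{k'})^2\le s_i^ks_i^{k'}/H^2$. By Lemma 3.3, the last term in Lemma 3.5 is at most
$$\frac1{2H^2}\Big(\sum_k\theta_ks_i^kd_i^k\Big)^2\le\frac1{2H^2}\sum_k\theta_k(s_i^kd_i^k)^2\le\frac{5\bar W}{2H^2}\le\frac{\rho\bar W}2.$$
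We also have $\zeta\le\rho\bar W/2$, and step 3 ensures $\sum_k\theta_kp^k\cdot x_i^k\ge\bar p\cdot\omega_i'$. Hence
$$\bar\lambda_i\big(v_i(y)-v_i(\bar x_i)\big)\le\bar W\big(q\cdot y-q\cdot\omega_i'+\rho\big)\qquad\text{for all }y\in X.$$
Taking $y=\bar x_i$ gives (a). Since $\bar\lambda_i>0$, the hypothesis of (b) gives
$$u_i(y)\le v_i(y)\le v_i(\bar x_i)\le u_i(\bar x_i)+2\alpha.$$
By (2), $\sum_i\bar x_i\le(1+\rho)\mathbf 1$. So Lemma 3.6 applies, and the output is correct.

It remains to bound the running time. Every input to Lemma 3.1 has bit length polynomial in $l$ and $L$, so each label costs $\mathrm{poly}(l,L)$. Step 3 is a linear program with at most $n$ variables. Since $N=O(\sqrt{n/\varepsilon}\,\log(n/\varepsilon))$, Lemma 3.2 gives the stated bound. □

## 4. A PROOF OF THEOREM 2.2

We start from an economy with an $(n-1)$-dimensional continuum of equilibria. We then hide a discrete fixed point problem of mesh $h$ in one utility function. The perturbation has size $h^2$, so it preserves concavity. It changes marginal utilities by order $h$, and an $\varepsilon$-approximate equilibrium detects this change when $h$ is a large multiple of $\sqrt\varepsilon$.

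Throughout this section $m=n-1\ge2$. Constants, including those in $O(\cdot)$, depend only on $n$.

### 4.1. An overview of discrete Brouwer functions

A *discrete Brouwer function* is a map $F:\{1,\dots,N\}^m\to\{0,\pm e_1,\dots,\pm e_m\}$ with two properties. First, $z+F(z)$ always lies in the grid. Second, $\|F(z)-F(z')\|_\infty\le1$ whenever $\|z-z'\|_\infty\le1$. Every such map has a zero.

**THEOREM 4.1** ([Chen and Teng 2007], Theorem 2.2). *For fixed $m\ge2$, every randomized algorithm that finds a zero of a discrete Brouwer function makes $\Omega(N^{m-1})$ expected queries in the worst case.*

A zero can be verified with one query. By repetition, the bound therefore also holds for algorithms with success probability $2/3$.

Let $\pi(z)$ be the grid point nearest to $z\in\mathbf Z^m$. Define $G:\mathbf Z^m\to\mathbf Z^m$ by
$$G_i(z)=\begin{cases}-1&\text{if }z_i<1,\\ +1&\text{if }z_i>N,\\ -F_i(\pi(z))&\text{otherwise.}\end{cases}$$
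The zeros of $G$ are those of $F$. The two properties of $F$ imply that $G_i(z)G_i(z')\ge0$ whenever $\|z-z'\|_\infty\le1$.

Fix a smooth function $\Psi\ge0$, with compact support in $(-1,1)^m$, whose integer translates sum to one. Put $h=1/(8N)$. For $a\in\mathbf R^m$ let
$$w(a)=\frac{a-\mathbf 1/4}{h},\qquad f(a)=\sum_{z\in\{-2N,\dots,6N\}^m}\Psi(w(a)-z)\,G(z).$$
Call $z$ *active* at $a$ if $\|w(a)-z\|_\infty<1$. At most $2^m$ points are active, and only they affect $f$ and its derivatives at $a$. For $a\in[0,1]^m$ the coefficients in the sum add up to one, and so:

- (F1) $f_i(a)=-1$ if $a_i\le1/4$, and $f_i(a)=1$ if $a_i\ge1/2$.
- (F2) If $\|f(a)\|_1<1$, then some active point is a zero of $F$.

Property (F2) holds because no coordinate of $G$ takes opposite signs at two active points.

### 4.2. The economy

The goods are money, $A_1,\dots,A_m$ and $B_1,\dots,B_m$. We write a bundle as $(y_0,a,b)$. Agent $i\le m$ owns half a unit of $B_i$ and has utility $a_i$. Agent $n$ owns everything else.

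To define her utility, fix a smooth function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$, $\varphi'>0$, $\varphi''<0$, and $\varphi',\varphi''$ bounded. We choose it so that
$$\eta(t):=(1+t)\,\varphi'(4+t)-\big(\tfrac34-t\big)$$
vanishes on $[0,1/2]$ and is nonnegative on $[1/2,1]$. This is possible because $(3/4-t)/(1+t)$ has a negative derivative and is positive on $[0,1/2]$. Also fix a smooth map $\xi:\mathbf R^m\to\mathbf R^m$ that is supported in $[-1,1]^m$ and equals the identity near $0$.

The construction has a parameter $r\in[h,1]$. Theorem 2.2 uses $r=1$, and Theorem 5.2 will use $r=h$. Define $\chi$ by
$$\chi(0)=0,\qquad\chi'(t)=\frac12-\frac18\arctan\frac{t-1}{r^2}.$$
For a small constant $\kappa>0$, let
$$U(y_0,a,b)=y_0+\sum_{i=1}^m\big[a_i+\varphi(a_i+4b_i)+\chi(b_i)\big]+P(a,b),$$
$$P(a,b)=\kappa h^2\,\xi\Big(\frac{b-\mathbf 1}{hr}\Big)\cdot f(a).$$

### 4.3. Three lemmas

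**LEMMA 4.2.** *There are constants $\kappa>0$ and $C$, independent of $F$, $N$ and $r$, such that $U$ is concave on $\mathbf R^l_+$, $U(0)=0$, and all partial derivatives of $U$ lie in $[1/4,C]$. If $r=1$, the second derivatives are bounded by $C$.*

PROOF. In the variables $w(a)$ and $(b-\mathbf 1)/(hr)$, the function $P/(\kappa h^2)$ has bounded first and second derivatives. Hence the first derivatives of $P$ are $O(\kappa h/r)=O(\kappa)$. Its second derivative in a direction $(\dot a,\dot b)$ is $O(\kappa)(\|\dot a\|_2^2+\|\dot b\|_2^2/r^2)$.

The function $U-P$ is concave. On the support of $P$ we have $0\le a_i\le2$ and $|b_i-1|\le hr\le r^2$. There, the second derivative of $U-P$ is at most
$$-c\,\|\dot a+4\dot b\|_2^2-\frac{\|\dot b\|_2^2}{16r^2}\le-c'\Big(\|\dot a\|_2^2+\frac{\|\dot b\|_2^2}{r^2}\Big)$$
for constants $c,c'>0$. So $U$ is concave when $\kappa$ is small. The remaining claims follow from $0.3<\chi'<0.7$, $|\chi''|\le1/r^2$, the bounds on $\varphi$, and $P(a,0)=0$. □

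Set $u_n=U/(Cl)$. The economy then belongs to $E$, and each query to $u_n$ can be answered with at most $2^m$ queries to $F$.

At a bundle $(1,a,\mathbf 1)$ with $a\in[0,1]^m$, the derivatives of $P$ are $\partial P/\partial a_i=0$ and $\partial P/\partial b_i=\kappa(h/r)f_i(a)$. Since $\chi'(1)=1/2$, at this bundle
$$D_i(a):=\frac12\frac{\partial U}{\partial b_i}-(1-a_i)\frac{\partial U}{\partial a_i}=\eta(a_i)+\frac{\kappa h}{2r}f_i(a).\tag{6}$$
Thus $D_i(a)$ is the income of agent $i$ minus his spending, both valued at the marginal utilities of agent $n$.

**LEMMA 4.3.** *Let $a\in[0,1]^m$ and $0\le\delta<\kappa h/(2mr)$. Suppose that $D_i(a)\ge-\delta$ for all $i$, and that $D_i(a)\le\delta$ whenever $a_i\ge1/4$. Then some point active at $a$ is a zero of $F$.*

PROOF. By (6) and (F1), $a_i<1/4$ would give $D_i(a)<-\delta$, and $a_i>1/2$ would give $D_i(a)>\delta$. So every $a_i$ lies in $[1/4,1/2]$, where $\eta$ vanishes. Then (6) gives $|f_i(a)|<1/m$ for all $i$, and (F2) applies. □

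**LEMMA 4.4.** *Let $r=1$, and let $\varepsilon$ be below a small constant. In any $\varepsilon$-approximate equilibrium $(p,x)$, the holdings $a$ of the goods $A_1,\dots,A_m$ by agent $n$ satisfy $D_i(a)\ge-O(\sqrt\varepsilon)$ for all $i$. They satisfy $D_i(a)\le O(\sqrt\varepsilon)$ whenever $a_i\ge1/4$.*

PROOF. Agent $n$ has income at least $1/2$. Spending it on any one good $g$ gives her utility $\Omega(1/p_g)$, and this cannot exceed $1+\varepsilon$. So all prices are bounded below by a positive constant.

Agent $i\le m$ has income $p_{B_i}/2$. By approximate optimality he spends at least $p_{B_i}/2-\varepsilon$ on $A_i$. His total spending is at most $p_{B_i}/2+\varepsilon$, so he holds $O(\varepsilon)$ of every other good. Put $x^\circ=(1,a,\mathbf 1)$. Market clearing gives $0\le x^\circ-x_n\le O(\varepsilon)\mathbf 1$ and
$$\tfrac12p_{B_i}-(1-a_i)p_{A_i}=O(\varepsilon).\tag{7}$$

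We have $p\cdot x^\circ\le p\cdot\omega_n+O(\varepsilon)$. So if $y\ge0$ and $p\cdot y=p\cdot x^\circ$, agent $n$ can afford $(1-O(\varepsilon))y$. Approximate optimality and concavity then give
$$U(y)\le U(x^\circ)+O(\varepsilon).\tag{8}$$

By (7), there is $\nu=O(\varepsilon)$ such that the direction
$$\Delta=\tfrac12e_{B_i}-(1-a_i)e_{A_i}-\nu\,e_{\text{money}}$$
has $p\cdot\Delta=0$. The bundle $x^\circ+t\Delta$ is nonnegative for $t=-\sqrt\varepsilon$. If $a_i\ge1/4$, it is also nonnegative for $t=\sqrt\varepsilon$. Because the second derivatives of $U$ are bounded,
$$U(x^\circ+t\Delta)-U(x^\circ)=t\,(D_i(a)-\nu)+O(t^2).$$
Comparing with (8) proves both claims. □

To finish, take $r=1$ and $N=\lfloor c/\sqrt\varepsilon\rfloor$. If the constant $c$ is small enough, the error in Lemma 4.4 is below $\kappa h/(2m)$. By Lemma 4.3, an algorithm that finds an $\varepsilon$-approximate equilibrium with $Z$ queries yields one that finds a zero of $F$ with $2^m(Z+1)$ queries. Theorem 4.1 gives $Z=\Omega(N^{m-1})=\Omega(\varepsilon^{-(n-2)/2})$. □

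## 5. EXTENSIONS TO MORE AGENTS AND TO EXACT OPTIMIZATION

### 5.1. Logarithmically many agents

The factor $n^{O(n)}$ in Theorem 2.1 can be removed, at the cost of a larger power of $1/\varepsilon$.

**THEOREM 5.1.** *There are an absolute constant $C$ and a deterministic algorithm that finds an $\varepsilon$-approximate equilibrium of any economy in $E$ in time $(C/\varepsilon)^n\,\mathrm{poly}(l,L)$. For constant $\varepsilon$, this is polynomial when $n=O(\log l)$.*

PROOF. We keep $\alpha,\rho,X$ and $\omega'_i$ from Section 3.2. We add an artificial agent $0$, whose purpose is to keep $W$ large. Apply Lemma 3.1 with
$$v_0(y)=\min_gy_g,\qquad v_i=u_i\ \ (i\ge1),\qquad\tau_i=4\ \ (i\ge0),\qquad\zeta=\rho,\qquad s_0=\big\lceil\sqrt{20/\rho}\,\big\rceil.$$
By (2), $2\le d_i\le4$ for all $i$. For agent $0$, (4) gives $W\ge s_0^2/2\ge10/\rho$, and (3) gives $p\cdot x_0\le5s_0^2$.

Let $D=\lceil s_0\sqrt{3/\alpha}\,\rceil=O(\sqrt n/\varepsilon)$. Call a positive integer vector $s=(s_1,\dots,s_n)$ *admissible* if $\|s\|_2\ge D$. For admissible $s$, charge the spending of agent $0$ to the other agents by setting
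$$c_i=\frac{s_i^2}{\|s\|_2^2}\,p\cdot x_0,\qquad T_i(s)=p\cdot x_i+c_i-p\cdot\omega_i'.$$
Then $c_i\le2\alpha s_i^2\le\alpha\lambda_i$, and $\sum_iT_i(s)\ge0$ by (2). If $s_i=1$, then (3) gives $T_i(s)\le6-2\rho W<0$.

*A good cube exists.* For $\beta$ in the probability simplex of $\mathbf R^n$, put
$$r_i=1+D\sqrt{\beta_i},\qquad\theta_s(\beta)=\prod_i(1-|r_i-s_i|)_+\quad(s\in\mathbf Z^n).$$
These weights are continuous in $\beta$ and sum to one. They are supported on the cube $\lfloor r\rfloor+\{0,1\}^n$. All vertices of this cube are admissible, because $\lfloor r_i\rfloor>D\sqrt{\beta_i}$.

The map $\hat T(\beta)=\sum_s\theta_s(\beta)T(s)$ is continuous and has nonnegative coordinate sum. It satisfies $\hat T_i(\beta)<0$ when $\beta_i=0$. Apply Brouwer's theorem to the map that sends $\beta$ to the Euclidean projection of $\beta-\hat T(\beta)$ onto the simplex. At a fixed point, $\hat T_i=\min_j\hat T_j$ whenever $\beta_i>0$. If this minimum were negative, every coordinate of $\hat T$ would be negative, which is impossible. So $\hat T(\beta)\ge0$.

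*Finding one.* We have $\|\lfloor r\rfloor\|_2\le D+\sqrt n$. The number of positive integer points in this ball is at most its volume, which is at most $(\sqrt{2\pi e}\,(D/\sqrt n+1))^n=(O(1/\varepsilon))^n$. Enumerate these points. For each, consider the unit cube with that lowest corner. Solve a linear program for a probability vector $\theta$ on its admissible vertices with $\sum_s\theta_sT(s)\ge0$. Each cube costs $2^{O(n)}\mathrm{poly}(l,L)$, and one of them succeeds.

*Averaging.* Take averages with respect to this $\theta$, and let $\bar c=\sum_i\bar c_i$. The weight $s_0$ is constant, so Lemma 3.5 for agent $0$, with $y=\bar x_0$, gives $\bar p\cdot\bar x_0\ge\bar c-1$. For $i\ge1$ the last two terms in Lemma 3.5 total at most $9$. Hence
$$\bar\lambda_i\big(u_i(y)-u_i(\bar x_i)\big)\le\bar p\cdot(y-\omega_i')+\bar c_i+9\qquad\text{for all }y\in X.\tag{9}$$

Put $q=\bar p/\bar W$ and $\hat x_i=\bar x_i+(\bar c_i/\bar c)\bar x_0$, omitting the second term if $\bar c=0$. Using (9) with $y=\bar x_i$,
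$$\bar p\cdot\hat x_i\ge\bar p\cdot\bar x_i+\bar c_i-1\ge\bar p\cdot\omega_i'-10\ge\bar p\cdot\omega_i'-\rho\bar W.$$
This is condition (a) of Lemma 3.6. Under the hypothesis of (b), inequality (9) gives $u_i(y)-u_i(\hat x_i)\le\bar c_i/\bar\lambda_i\le\alpha$. Finally, $\sum_i\hat x_i\le(1+\rho)\mathbf 1$ by (2). So (5) defines an $\varepsilon$-approximate equilibrium. □

### 5.2. Exact optimization

[Echenique and Wierman 2012] call $(p,x)$ a *Walrasian $\varepsilon$-equilibrium* if $p\ge0$, $x$ is an allocation, and for all $i$,
$$u_i(y)>u_i(x_i)\Rightarrow p\cdot y>p\cdot x_i,\qquad|p\cdot x_i-p\cdot\omega_i|<\varepsilon.$$
Any equilibrium with transfers meets this definition after its prices are scaled down. Once prices are normalized, Theorem 2.1 has no analogue for this notion.

**THEOREM 5.2.** *For each $n\ge3$ there is $\varepsilon_0>0$ with the following property. No algorithm with a bounded expected number of queries finds, with probability $2/3$, a Walrasian $\varepsilon_0$-equilibrium with $p\cdot\mathbf 1=1$ in every economy in $E$ with $n$ agents and $2n-1$ goods. This holds even for smooth utilities with exact value and gradient queries.*

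PROOF. Use the economy of Section 4.2 with $r=h$. Let $(p,x)$ be a Walrasian $\varepsilon$-equilibrium with $p\cdot\mathbf 1=1$, and let $p_0$ be the price of money. Since $U$ is strictly increasing, all prices are positive. Hence agent $i\le m$ holds only $A_i$, and $x_n=(1,a,\mathbf 1)$ for some $a\in[0,1]^m$. The budget condition of agent $i$ reads
$$\big|\tfrac12p_{B_i}-(1-a_i)p_{A_i}\big|<\varepsilon.$$
The first-order conditions of agent $n$ are
$$p_{B_i}=p_0\frac{\partial U}{\partial b_i},\qquad p_{A_i}\ge p_0\frac{\partial U}{\partial a_i},$$
with equality in the second when $a_i>0$.

Thus $p_{B_i}=O(p_0)$. Also $p_{A_i}=O(p_0)+\varepsilon$, by the equality when $a_i>0$ and by the budget condition when $a_i=0$. Since $p\cdot\mathbf 1=1$, the price $p_0$ is bounded below by a positive constant when $\varepsilon$ is small. It follows that $D_i(a)\ge-O(\varepsilon)$ for all $i$, and that $D_i(a)\le O(\varepsilon)$ when $a_i>0$.

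Because $h/r=1$, Lemma 4.3 applies for a constant $\varepsilon=\varepsilon_0$ that does not depend on $N$. By Theorem 4.1, $\Omega(N^{n-2})$ queries are needed, and $N$ is arbitrary. □

In these economies $n-1$ agents each desire a single good. The theorem therefore concerns our class $E$, and not the narrower class that Echenique and Wierman define by a boundary condition.

## 6. APPLICATIONS TO FISHER EQUILIBRIA AND REPLICA ECONOMIES

### 6.1. Fisher equilibria and exact budgets

When every agent owns a positive share of every good, the budget error can be eliminated.

**COROLLARY 6.1.** *Suppose an economy in $E$ has $\omega_i\ge\beta\mathbf 1$ for all $i$, where $\beta>0$. Then one can find an $\varepsilon$-approximate equilibrium with $p\cdot x_i=p\cdot\omega_i$ for all $i$, within the time bound of Theorem 2.1 or Theorem 5.1 for accuracy $\varepsilon\beta/2$.*

PROOF. Compute an $(\varepsilon\beta/2)$-approximate equilibrium. Scale the bundle of each overspending agent down to her income, which is at least $\beta$. The scaling factor is at least $1-\varepsilon/2$, so she loses at most $\varepsilon/2$ in utility. Divide the released goods among the underspending agents in proportion to their unspent incomes. All budgets now hold exactly, and each agent is within $\varepsilon\beta/2+\varepsilon/2\le\varepsilon$ of her best affordable utility. □

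A Fisher market with budgets $\beta_i>0$ summing to one is the case $\omega_i=\beta_i\mathbf 1$. For a fixed number of buyers with fixed budgets and nondecreasing concave utilities, we thus obtain exact budgets, exact clearing and $\varepsilon$-optimal bundles, again with exponent $n/2-1$.

### 6.2. Replica economies

Replace each agent by the same number of identical copies. Keep the computed prices, and give every copy the bundle of its type. Markets still clear, each copy is within $\varepsilon$ of her optimum, and the budget errors total at most an $\varepsilon$ fraction of aggregate wealth. For such economies, the parameter $n$ in our upper bounds is the number of types.

## 7. CONCLUDING REMARKS

For each fixed $n\ge3$, the query complexity of approximate equilibrium with nondecreasing concave utilities is $(1/\varepsilon)^{n/2-1}$, up to factors polynomial in $l$ and $L$, provided $l=2n-1$ or more goods are allowed. The square root has the same origin in both bounds: on a cell of side $h$, concavity permits a loss of order $h^2$ and no more.

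Some questions remain. The logarithmic factors in Theorem 2.1 are not matched by Theorem 2.2. Our lower bounds count queries, so they do not exclude faster algorithms for particular explicitly described utilities. We also do not know whether one algorithm can combine the strengths of Theorems 2.1 and 5.1, with running time $(C/\varepsilon)^{n/2-1}\mathrm{poly}(l,L)$ for an absolute constant $C$.
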